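\documentclass[final]{siamart190516}
\usepackage{amsmath,amssymb,booktabs}
\newsiamremark{remark}{Remark}
\newsiamremark{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbf E}
\newcommand{\HH}{\mathbf H}
\newcommand{\CC}{\mathbf C}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bg}{\mathbf g}
\newcommand{\bff}{\mathbf f}
\newcommand{\nn}{\mathbf n}
\newcommand{\ko}{\kappa^{\mathrm{one}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\dist}{\operatorname{dist}}

\title{Kronecker rank of preconditioners for radiative transfer in and beyond plane-parallel geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank solvers for the even-parity radiative transfer equation rely on preconditioners that are short sums of Kronecker products of angular and spatial matrices. In plane-parallel geometry, exponential sums provide such preconditioners with logarithmically many terms. We ask whether any construction can do the same in two or three dimensions. For a fixed absorbing medium with isotropic scattering, let $\kappa_r$ be the best condition number of a left-right preconditioner with $r$ terms and arbitrary factors. For the uniform $S_N$- and $P_N$-FEM schemes of resolution $n$ in a slab, $\kappa_r$ is of order $n^{1/r}$. For every Galerkin scheme that resolves spatial frequency $n$ and angles of size $1/n$, it is at least of order $1+n^2/r^2$ in two dimensions and $1+n^2/(r\log 2r)$ in three. Both bounds are attained for a Fourier--$S_N$ scheme on a periodic cell, in three dimensions by a construction based on Besicovitch sets. For this scheme, a bounded condition number takes $\Theta(n)$ and $\Theta(n^2/\log n)$ terms, respectively, whereas a one-sided preconditioner in three dimensions takes $\Theta(n^2)$.
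\end{abstract}

\begin{keywords}
radiative transfer, low-rank methods, preconditioning, Kronecker rank, positive semidefinite rank, Besicovitch sets
\end{keywords}

\begin{AMS}
65F08, 65F55, 65N22, 65N30, 42B25
\end{AMS}

\section{Introduction}
The radiative transfer equation (RTE) models the transport of light, heat and neutrons through absorbing and scattering media \cite{DM79}. For isotropic scattering and an even source $q$, the even part $u$ of the stationary intensity satisfies
\begin{equation}\label{eq:rte}
 -s\cdot\nabla\bigl(\sigma_t^{-1}\,s\cdot\nabla u\bigr)+\sigma_t u=\sigma_s\int_S u(\cdot,s')\,ds'+q\qquad\text{on }D\times S .
\end{equation}
Here $D$ is a spatial domain of dimension $d$, the set $S$ of directions carries its normalized measure, and $\sigma_t,\sigma_s$ are the attenuation and scattering coefficients. A Galerkin method with $J$ spatial and $N$ angular basis functions leads to a symmetric positive definite matrix $\E$ of order $JN$.

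Low-rank methods store the solution as a short sum of products of spatial and angular vectors; see \cite{B23,EKKMQ24} for surveys. The matrix $\E$ is ill-conditioned, and a preconditioner fits this format if it is a sum of few Kronecker products. For slab geometry, Bachmayr, Bardin and Schlottbom \cite{BBS24} showed that $\E$ is spectrally equivalent to a Kronecker sum. Using exponential sums, as in \cite{BD16}, they constructed a matrix $\CC$ with logarithmically many Kronecker terms such that $\CC^T\E\CC$ is uniformly well conditioned. This change of variables is the basis of their error and rank control. Its number of terms matters, since their bound for the intermediate ranks is quadratic in it.

No analogous construction is known in several space dimensions. Guo and Peng \cite{GP25} point out that mixed derivatives obstruct the reduction to a Kronecker sum. They use a diffusion preconditioner with one Kronecker term, observe growing iteration counts for transport-dominated problems, and leave better low-rank preconditioners to future work. Preconditioners of small Kronecker rank for general matrix equations are studied in \cite{V23}. Other recent low-rank solvers for the RTE use transport sweeps for selected directions \cite{GP26,HEGP26}.

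In this paper we ask how small the condition number can be made with $r$ Kronecker terms when the factors are unrestricted. They may be dense, they need not commute with each other or with the factors of $\E$, and the cost of finding them is ignored. We write $\kappa_r$ for the optimum over left-right preconditioners as in \cite{BBS24}, and $\ko_r$ for the optimum when the approximate inverse of $\E$ itself has $r$ terms. For a fixed absorbing medium and a discretization of resolution $n$, we obtain the following orders of magnitude.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & slab & $d=2$ & $d=3$\\
\midrule
$\kappa_r$ & $n^{1/r}$ & $1+n^2/r^2$ & $1+n^2/(r\log 2r)$\\
terms for bounded $\kappa_r$ & $\log n$ & $n$ & $n^2/\log n$\\
terms for bounded $\ko_r$ & $\log n$ & $n$ & $n^2$\\
\bottomrule
\end{tabular}
\end{center}
The first column refers to the uniform $S_N$- and $P_N$-FEM schemes of \cite{BBS24}, with $n=\min\{J,N\}$. In the other two columns, the lower bounds hold on Lipschitz domains and on periodic cells, for every Galerkin scheme that resolves wave packets of frequency $n$ and angles of size $1/n$ (\cref{ass:res}). The matching upper bounds hold for a Fourier--$S_N$ scheme on a periodic cell, for which about $n^{d-1}$ ordinates suffice.

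Thus the number of terms in \cite{BBS24} has optimal order, and no other construction can carry its logarithmic growth beyond the slab. In two dimensions a robust preconditioner needs as many terms, up to a constant, as there are resolved directions. In three dimensions a logarithmic factor can be saved, but only by left-right preconditioning.

The obstruction is geometric. The inverse of \cref{eq:rte} behaves like the symbol $1/(1+(s\cdot\xi)^2)$, which for large $\xi$ concentrates on the directions $s\perp\xi$. For $d=3$ this is the incidence relation between points and great circles on the sphere. We show that a left-right preconditioner with $r$ terms yields a positive semidefinite factorization of size $r$, in the sense of \cite{FGPRT15}, of a kernel concentrated near this relation. We then bound $r$ from below by a variant of C\'ordoba's argument for the Kakeya maximal function \cite{C77}. The difficulty is that the kernel may have high, irregular peaks when the condition number is large. For the upper bound we multiply the symbol by a phase that moves its angular spectrum into a Besicovitch set. This use of Besicovitch sets is in the spirit of Fefferman's work on the disc multiplier \cite{F71}.

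The closest earlier result on optimal preconditioning known to us is Moussa's theorem \cite{M19}, which identifies the best relative error of separable approximations of the Cauchy kernel with a Zolotarev number. It essentially covers one-sided preconditioning of a Kronecker sum. The slab case is therefore included mainly for comparison, and its new part is the lower bound for left-right preconditioners. In two dimensions we use a bound of Lee, Wei and de Wolf \cite{LWW17}, who also discuss how complex phases lower the positive semidefinite rank. Ren, Zhao and Zhong \cite{RZZ19} bound the separation rank of integral kernels for the RTE from below. Their question is different: they separate two spatial variables, up to a small error. We are not aware of earlier lower bounds for space-angle preconditioners in two or three dimensions.

\Cref{sec:setting} introduces the Galerkin systems and the two classes of preconditioners, and \cref{sec:slab} treats the slab. The lower bounds for $d=2,3$ are proved in \cref{sec:lower}, and the corresponding preconditioners are constructed in \cref{sec:upper}. In \cref{sec:schemes} we apply these results to standard discretizations. \Cref{sec:conclusion} lists what remains open.

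\section{Galerkin approximation and preconditioners in Kronecker format}\label{sec:setting}

\subsection{Weak formulation}
For $d=2,3$, let $D$ be a bounded Lipschitz domain with outer normal $\nn$, or the torus $\R^d/(2\pi\Z)^d$, and let $S$ be the unit sphere in $\R^d$. In slab geometry, $D=(0,Z)$, $S=(0,1)$ and $s\cdot\nabla=s\,\partial_z$. The bilinear form of the even-parity problem is \cite{ES12,BBS24}
\[
 a_E(u,v)=(\sigma_t^{-1}s\cdot\nabla u,s\cdot\nabla v)+(\sigma_tu,v)-(\sigma_s\mathcal Su,v)+\int_S\int_{\partial D}|s\cdot\nn|\,uv ,
\]
where $\mathcal S$ is the average over $S$. On the torus, boundary terms are omitted. The following is assumed throughout.

\begin{assumption}\label{ass:medium}
The coefficients satisfy $0\le\sigma_s,\sigma_t\in L^\infty(D)$ and $\sigma_t-\sigma_s\ge c_0>0$.
\end{assumption}

We write $A\lesssim B$ if $A\le cB$ with a constant $c$ that depends only on $D$, the coefficients and the fixed quantities in our assumptions. In particular, $c$ never depends on $r$, $n$, $J$ or $N$. We write $A\sim B$ if both $A\lesssim B$ and $B\lesssim A$. Since $\mathcal S$ is an orthogonal projection,
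\begin{equation}\label{eq:equiv}
 a_E(v,v)\sim\int_Se_s(v(\cdot,s))\,ds,\qquad e_s(w):=\|w\|^2+\|s\cdot\nabla w\|^2+\int_{\partial D}|s\cdot\nn|\,|w|^2 ,
\end{equation}
where $\|\cdot\|$ is the $L^2$-norm.

\subsection{Galerkin approximation}
Let $X\subset H^1(D)$ and $Y\subset L^2(S)$ be finite-dimensional spaces of real functions. For $d=2,3$ the functions in $Y$ are even, and we put $J=\dim X$ and $N=\dim Y$. Let $\E$ be the matrix of $a_E$ in a product basis of $Y\otimes X$. A \emph{preconditioner} is a symmetric positive definite matrix $\HH$, regarded as an approximation of $\E^{-1}$. We denote by $\cond(\HH\E)$ the ratio of the extreme eigenvalues of $\HH\E$.

\begin{definition}
A preconditioner $\HH$ is \emph{left-right with $r$ terms} if
\[
 \HH=\CC\CC^T,\qquad \CC=\sum_{i=1}^r\bA_i\otimes\bB_i ,
\]
with real, possibly rectangular, matrices $\bA_i$ and $\bB_i$ acting on the angular and spatial indices. It is \emph{one-sided with $r$ terms} if $\HH=\sum_{i=1}^r\bA_i\otimes\bB_i$ with real square matrices $\bA_i,\bB_i$. The infima of $\cond(\HH\E)$ over these two classes are denoted by $\kappa_r$ and $\ko_r$.
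\end{definition}

Neither quantity depends on the bases of $X$ and $Y$. For square $\CC$, the number $\cond(\HH\E)$ is the condition number of $\CC^T\E\CC$, which is the setting of \cite{BBS24}. Rectangular factors make our lower bounds cover redundant representations as well. All our upper bounds for $\kappa_r$ use square factors.

\subsection{Restriction to elementary tensors}
A real kernel $M(s,\omega)$ has \emph{rank at most $r$} if $M(s,\omega)=\sum_{i=1}^ru_i(s)w_i(\omega)$ with real $u_i,w_i$. It has \emph{psd rank at most $r$} if $M(s,\omega)=\tr(P_sQ_\omega)$ with real positive semidefinite $r\times r$ matrices $P_s,Q_\omega$.

\begin{lemma}\label{lem:test}
Let $(\bg_s)$ be a family of real angular vectors, let $(\bff_\omega)$ be a family of complex spatial vectors, and put
\[
 M(s,\omega)=(\bg_s\otimes\bff_\omega)^*\HH(\bg_s\otimes\bff_\omega).
\]
If $\HH$ is one-sided with $r$ terms, then $M$ has rank at most $r$. If $\HH$ is left-right with $r$ terms, then $M$ has psd rank at most $r$.
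\end{lemma}
\begin{proof}
In the first case, $M=\sum_i(\bg_s^T\bA_i\bg_s)\operatorname{Re}(\bff_\omega^*\bB_i\bff_\omega)$. In the second, $M=\|\sum_i\bA_i^T\bg_s\otimes\bB_i^T\bff_\omega\|_2^2$. Take for $P_s$ the Gram matrix of the vectors $\bA_i^T\bg_s$, and for $Q_\omega$ the real part of the Gram matrix of the vectors $\bB_i^T\bff_\omega$.
\end{proof}

Both classes are invariant under multiplication by positive numbers. If $K=\cond(\HH\E)$, we may therefore assume that
\begin{equation}\label{eq:normal}
 \E^{-1}\preceq\HH\preceq K\E^{-1}.
\end{equation}
The next lemma limits diagonal dominance. For psd rank, part (ii) is a form of \cite[Theorem~24]{LWW17}.

\begin{lemma}\label{lem:dominance}
Let $M$ be a nonnegative $m\times m$ matrix of rank at most $r$ or of psd rank at most $r$.
\begin{enumerate}
\item[(i)] If $m>r$, then $M_{kk}^{1/2}\le\sum_{l\ne k}M_{kl}^{1/2}$ for some $k$.
\item[(ii)] If $m\ge2r$, then $M_{kk}\le\sum_{l\ne k}M_{kl}$ for some $k$.
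\end{enumerate}
\end{lemma}
\begin{proof}
A singular matrix is not strictly diagonally dominant. This gives both claims for ordinary rank. Now let $M_{kl}=\tr(P_kQ_l)$.

Suppose that (i) fails. For fixed $k$, write $P_k=\sum_\alpha z_\alpha z_\alpha^T$. Then $M_{kl}^{1/2}$ is the Euclidean norm of the sequence $(|Q_l^{1/2}z_\alpha|)_\alpha$. By the triangle inequality, a multiple $p_k$ of one of the $z_\alpha$ satisfies
\[
 1=|Q_k^{1/2}p_k|>\sum_{l\ne k}|Q_l^{1/2}p_k| .
\]
The matrix with entries $p_k^TQ_lp_l$ has unit diagonal, and $|p_k^TQ_lp_l|\le|Q_l^{1/2}p_k|$. It is thus strictly diagonally dominant. Its rank is at most $r<m$, a contradiction.

For (ii), let $Q=\sum_lQ_l$ and $\tau_k=\tr(Q^+Q_k)$, where $Q^+$ is the pseudoinverse. Then $Q_k\preceq\tau_kQ$ and $\sum_k\tau_k\le r$. Hence $\tau_k\le1/2$ for some $k$, and for this index $M_{kk}\le\frac12\sum_lM_{kl}$.
\end{proof}

\section{Optimal preconditioning in slab geometry}\label{sec:slab}
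We consider the two schemes of \cite{BBS24}. The space $X$ consists of the continuous piecewise linear functions on $J$ equal elements. The space $Y$ consists of the piecewise constants on $N$ equal cells ($S_N$-FEM), or of the even polynomials of degree less than $2N$ ($P_N$-FEM). Put $n=\min\{J,N\}$.

By \cite[Section~2]{BBS24}, $\E$ is uniformly spectrally equivalent to a Kronecker sum. In suitable bases of $Y$ and $X$, this sum is the diagonal matrix with entries $\alpha_i+\beta_j$. Here $\alpha_i\le1$ are the eigenvalues of the form $\|sg\|^2$ relative to $\|g\|^2$ on $Y$, and $\beta_j\le1$ are those of $\|w\|^2$ relative to $\|w\|_{H^1}^2$ on $X$. They satisfy
\begin{equation}\label{eq:eig}
 \alpha_i\sim(i/N)^2\quad(1\le i\le N),\qquad \beta_j\sim(1+j)^{-2}\quad(0\le j\le J).
\end{equation}
Indeed,
\[
 \beta_j^{-1}=1+\frac{6J^2}{Z^2}\,\frac{1-\cos(j\pi/J)}{2+\cos(j\pi/J)},
\]
and $\alpha_i=(i^2-i+\frac13)/N^2$ for $S_N$-FEM. For $P_N$-FEM, Gauss quadrature shows that the $\alpha_i^{1/2}$ are the positive zeros of the Legendre polynomial $L_{2N}$. By Bruns' inequalities \cite[Theorem~6.21.2]{S75}, the number $\pi^{-1}(2N+\frac12)\arcsin\alpha_i^{1/2}$ lies between $i-\frac34$ and $i-\frac14$.

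\begin{theorem}\label{thm:slab}
For both schemes and all $r\ge1$, we have $\kappa_r\sim\ko_r\sim n^{1/r}$.
\end{theorem}
\begin{proof}
Let $\varrho=n^{1/r}$. For the lower bound we may assume that $\varrho\ge4$. Put $t_k=\varrho^{-k}$ for $0\le k\le r$. By \cref{eq:eig}, there are indices with $\alpha_{i_k}\sim\beta_{j_k}\sim t_k^2$. Let $\HH$ belong to either class and satisfy \cref{eq:normal}. Apply \cref{lem:test} to the corresponding unit vectors, each multiplied by $t_k^{1/2}$. This gives a matrix $M$ of order $r+1$ with
\[
 M_{kk}\gtrsim1,\qquad 0\le M_{kl}\lesssim K\frac{t_kt_l}{t_k^2+t_l^2}\le K\varrho^{-|k-l|}.
\]
\Cref{lem:dominance}(i) yields $1\lesssim(K/\varrho)^{1/2}$.

For the upper bound, let $\tilde\alpha_i=\alpha_i+n^{-2}$. By \cref{eq:eig}, $\tilde\alpha_i+\beta_j\sim\alpha_i+\beta_j$. Divide $[n^{-2},2]$ into $r$ disjoint intervals $I_k$ with endpoint ratio $\Lambda=(2n^2)^{1/r}$ and geometric midpoints $\theta_k$. Define
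\[
 \bA_k=\operatorname{diag}\bigl((\theta_k/\tilde\alpha_i)^{1/4}\,1_{I_k}(\tilde\alpha_i)\bigr),\qquad
 \bB_k=\operatorname{diag}\bigl((\theta_k+\beta_j)^{-1/2}\bigr).
\]
For $\CC=\sum_k\bA_k\otimes\bB_k$, the matrix $\CC\CC^T=\sum_k\bA_k^2\otimes\bB_k^2$ belongs to both classes. If $\tilde\alpha_i\in I_k$, its diagonal entry with index $(i,j)$, multiplied by $\tilde\alpha_i+\beta_j$, equals
\[
 \Bigl(\frac{\theta_k}{\tilde\alpha_i}\Bigr)^{1/2}\frac{\tilde\alpha_i+\beta_j}{\theta_k+\beta_j}\in[\Lambda^{-1/4},\Lambda^{1/4}].
\]
Hence $\cond(\CC\CC^T\E)\lesssim\Lambda^{1/2}\le\sqrt2\,n^{1/r}$.
\end{proof}

\section{Lower bounds in two and three dimensions}\label{sec:lower}

\subsection{Testing with wave packets}
Fix a real function $\chi\in C_c^\infty(D)$ with $\|\chi\|=1$. On the torus, we take $\chi$ with support in the open cell $(-\pi,\pi)^d$. For $n\ge2$ and $\omega\in S$, define the wave packet
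\[
 f_\omega(x)=\chi(x)e^{\mathrm in\omega\cdot x}.
\]
We also put $\rho_s(s')=\min\{|s'-s|,|s'+s|\}$. The following condition is verified for standard schemes in \cref{sec:schemes}.

\begin{assumption}[resolution $n$]\label{ass:res}
(i) For each $\omega\in S$ there is $v_\omega\in X+\mathrm iX$, vanishing on $\partial D$, with $\|f_\omega-v_\omega\|_{H^1(D)}\le1/2$.

(ii) There is a measurable map $S\ni s\mapsto g_s\in Y$ with $\|g_s\|=1$ and $\|\rho_sg_s\|\le c_1/n$.
\end{assumption}

\begin{lemma}\label{lem:kernel}
Let \cref{ass:res} hold, let $\HH$ be one-sided or left-right with $r$ terms, and let $K=\cond(\HH\E)$. Then there are a number $\delta>0$ with $\delta^2\lesssim K/n^2$ and a kernel $M$ on $S\times S$ such that
\begin{equation}\label{eq:envelope}
 M(s,\omega)\ge1\ \text{ if }s\cdot\omega=0,\qquad 0\le M(s,\omega)\le\frac{\delta^2}{n^{-2}+(s\cdot\omega)^2}\ \text{ for all }s,\omega .
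\end{equation}
The kernel has rank, respectively psd rank, at most $r$, with bounded measurable factors.
\end{lemma}
\begin{proof}
Consider the functional $F(v)=\int_S\int_Dv\,g_s\overline{f_\omega}$ on the complexification of $Y\otimes X$. Its coefficient vector has the form $\bg_s\otimes\bff_\omega$, with bounded measurable factors. Moreover,
\[
 G(s,\omega):=(\bg_s\otimes\bff_\omega)^*\E^{-1}(\bg_s\otimes\bff_\omega)=\sup_{v\ne0}\frac{|F(v)|^2}{a_E(v,\bar v)} .
\]
For $w\in H^1(D)$ and $s'\in S$, integration by parts gives
\[
 \mathrm in(s'\cdot\omega)\int_Dw\overline{f_\omega}=\int_D(\chi\,s'\cdot\nabla w+w\,s'\cdot\nabla\chi)e^{-\mathrm in\omega\cdot x}.
\]
Therefore $|\int_Dw\overline{f_\omega}|^2\lesssim e_{s'}(w)/(1+n^2(s'\cdot\omega)^2)$. Since $|s\cdot\omega|\le|s'\cdot\omega|+\rho_s(s')$, the Cauchy--Schwarz inequality and \cref{eq:equiv} yield
\[
 G(s,\omega)\lesssim\int_S\frac{g_s(s')^2\,ds'}{1+n^2(s'\cdot\omega)^2}
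 \lesssim\frac{\int_S(1+n^2\rho_s^2)g_s^2}{1+n^2(s\cdot\omega)^2}\lesssim\frac1{1+n^2(s\cdot\omega)^2}.
\]

Now let $s\cdot\omega=0$ and $v=g_s\otimes v_\omega$. Then $|F(v)|\ge1/2$, the boundary term of $v$ vanishes, and
\[
 \|s'\cdot\nabla v_\omega\|\le\tfrac12+\|\nabla\chi\|+n|s'\cdot\omega|\lesssim1+n\rho_s(s').
\]
Hence $a_E(v,\bar v)\lesssim1$ and $G(s,\omega)\gtrsim1$. Under the normalization \cref{eq:normal}, the kernel of \cref{lem:test} lies between $G$ and $KG$. A constant multiple of it satisfies \cref{eq:envelope}.
\end{proof}

\subsection{Two dimensions}

\begin{theorem}\label{thm:2d}
Let $d=2$ and let \cref{ass:res} hold. Then, for all $r\ge1$,
\[
 \min\{\kappa_r,\ko_r\}\gtrsim1+n^2/r^2 .
\]
\end{theorem}
\begin{proof}
Let $m=2r$. For $1\le k\le m$, let $s_k=(\cos(k\pi/m),\sin(k\pi/m))$ and choose $\omega_k\perp s_k$. Then $|s_k\cdot\omega_l|\ge2\dist(k-l,m\Z)/m$. By \cref{eq:envelope},
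\[
 M(s_k,\omega_k)\ge1,\qquad\sum_{l\ne k}M(s_k,\omega_l)\lesssim\delta^2m^2 .
\]
\Cref{lem:dominance}(ii) gives $1\lesssim\delta^2r^2\lesssim Kr^2/n^2$. Since also $K\ge1$, the claim follows.
\end{proof}

\begin{remark}
The theorem also holds in $x$-$y$ geometry, where $D$ is two-dimensional and $S$ is the unit sphere in $\R^3$. The proofs apply unchanged, with $\omega$ and the points $s_k$ on the equator.
\end{remark}

\subsection{Left-right preconditioners in three dimensions}
Let $d=3$. For $|t|<1$, let $\nu_t$ be the law of $(s,\omega)$ when $\omega$ is uniform on $S$ and $s$ is uniform on the circle $\{s\cdot\omega=t\}$. Both marginals of $\nu_t$ are uniform, and by Archimedes' theorem
\begin{equation}\label{eq:arch}
 ds\,d\omega=\frac12\int_{-1}^1\nu_t\,dt .
\end{equation}
The main step is a trace inequality: a kernel of small psd rank cannot be much larger on $\{s\cdot\omega=t\}$ than it is on average.

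\begin{lemma}\label{lem:trace}
There is an absolute constant $c_2$ with the following property. Let $M$ have psd rank at most $r$, with bounded measurable factors, and put
\[
 I=\int_S\int_SM\,ds\,d\omega,\qquad B=c_2(r\log2r)^{1/4}I^{1/2}.
\]
Then, for all $|t|\le1/2$ and all measurable $\mathcal A\subset S\times S$,
\begin{equation}\label{eq:trace}
 \int_{\mathcal A}M^{1/2}\,d\nu_t\le B\,\nu_t(\mathcal A)^{1/5}.
\end{equation}
\end{lemma}
\begin{proof}
Write $M=\tr(P_sQ_\omega)$ and $\bar P=\int_SP_s\,ds$. For almost every $s$, the range of $P_s$ lies in that of $\bar P$, and null sets of $s$ do not affect either side of \cref{eq:trace}. We restrict to the range of $\bar P$ and replace $P_s$ and $Q_\omega$ by $\bar P^{-1/2}P_s\bar P^{-1/2}$ and $\bar P^{1/2}Q_\omega\bar P^{1/2}$. Then $\bar P$ is an identity matrix of order at most $r$. With $k(s,s')=(\tr P_sP_{s'})^{1/2}$, we obtain
\begin{equation}\label{eq:iso}
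 \int_S\tr P_s\,ds\le r,\qquad\int_S\int_Sk^2\,ds\,ds'\le r,\qquad\int_S\tr Q_\omega\,d\omega=I .
\end{equation}

Fix $\omega$. Since $M^{1/2}=\|P_s^{1/2}Q_\omega^{1/2}\|_{\mathrm F}$, there are matrices $Z_s$, measurable in $s$ and of Frobenius norm at most one, with
\[
 M(s,\omega)^{1/2}=\langle P_s^{1/2}Z_s,Q_\omega^{1/2}\rangle_{\mathrm F}.
\]
They satisfy $|\langle P_s^{1/2}Z_s,P_{s'}^{1/2}Z_{s'}\rangle_{\mathrm F}|\le\|P_s^{1/2}P_{s'}^{1/2}\|_2\le k(s,s')$. We multiply the last display by $1_{\mathcal A}$ and average over the circle $\{s\cdot\omega=t\}$. The Cauchy--Schwarz inequality, applied first to the Frobenius product and then in $\omega$, gives
\begin{equation}\label{eq:cs}
 \Bigl(\int_{\mathcal A}M^{1/2}\,d\nu_t\Bigr)^2\le I\;\mathbb E\bigl[1_{\mathcal A}(s,\omega)\,k(s,s')\bigr].
\end{equation}
Here $\omega$ is uniform on $S$, and $s,s'$ are independent uniform points of its circle.

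Let $\psi\in[0,\pi]$ be the angle between $s$ and $s'$, seen from the center of that circle. It is uniformly distributed, independent of $(s,\omega)$, and also independent of $s'$. Since $s\cdot s'=t^2+(1-t^2)\cos\psi$, the variable $s\cdot s'$ has density $1/(\pi(1-t^2)\sin\psi)$ on its range. Under $ds\,ds'$ it has density $1/2$. Both laws of $(s,s')$ are rotation invariant, and so they are determined by the law of $s\cdot s'$. It follows from \cref{eq:iso} that
\[
 \mathbb E[k^2\sin\psi]\le\frac2{\pi(1-t^2)}\int_S\int_Sk^2\,ds\,ds'\le r .
\]

Let $\varphi=\nu_t(\mathcal A)>0$ and $0<\varepsilon\le1$. On the event $\sin\psi>\varepsilon$ we use the Cauchy--Schwarz inequality and independence:
\[
 \mathbb E[1_{\mathcal A}\,k\,1_{\sin\psi>\varepsilon}]\le r^{1/2}\Bigl(\varphi\,\mathbb E\Bigl[\frac{1_{\sin\psi>\varepsilon}}{\sin\psi}\Bigr]\Bigr)^{1/2}\le\bigl(r\varphi\log(2/\varepsilon)\bigr)^{1/2}.
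\]
The complementary event has probability at most $\varepsilon$, and $k\le\frac12(\tr P_s+\tr P_{s'})$. By independence and \cref{eq:iso}, it contributes at most $r\varepsilon$. With $\varepsilon=(\varphi/r)^{1/2}$ we arrive at
\[
 \mathbb E[1_{\mathcal A}k]\lesssim\bigl(r\varphi\log(4r/\varphi)\bigr)^{1/2}\lesssim(r\log2r)^{1/2}\varphi^{2/5}.
\]
Together with \cref{eq:cs}, this proves \cref{eq:trace}.
\end{proof}

The upper bound in \cref{eq:envelope} alone gives only $I\lesssim\delta^2n$, because it permits high peaks near $s\cdot\omega=0$. The factor $\nu_t(\mathcal A)^{1/5}$ in \cref{eq:trace} shows that such peaks carry little mass. This is what makes the next result sharp for all $r$.

\begin{theorem}\label{thm:3d}
Let $d=3$ and let \cref{ass:res} hold. Then, for all $r\ge1$,
\[
 \kappa_r\gtrsim1+\frac{n^2}{r\log2r}.
\]
\end{theorem}
\begin{proof}
Let $M$ and $\delta$ be as in \cref{lem:kernel}, and let $I$ and $B$ be as in \cref{lem:trace}. The choice $t=0$, $\mathcal A=S\times S$ in \cref{eq:trace} shows that $B\ge1$. The choice $\mathcal A=\{M^{1/2}>\lambda\}$ gives
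\[
 \nu_t(M^{1/2}>\lambda)\le(B/\lambda)^{5/4}\qquad\text{for }|t|\le1/2,\ \lambda>0 .
\]
On the support of $\nu_t$ we have $M^{1/2}\le\delta/|t|$. Hence, for $0<|t|\le1/2$,
\[
 \int M\,d\nu_t\le\int_0^{\delta/|t|}2\lambda\,(B/\lambda)^{5/4}\,d\lambda=\tfrac83B^{5/4}(\delta/|t|)^{3/4}.
\]
Suppose that $B\ge2\delta$, and let $\tau=\delta/B\le1/2$. In \cref{eq:arch} we use the last estimate for $|t|\le\tau$, and $M\le\delta^2/t^2$ for $|t|>\tau$. This yields
\[
 I\le\tfrac{32}3B^{5/4}\delta^{3/4}\tau^{1/4}+\delta^2/\tau\le12B\delta .
\]
Since $B^2=c_2^2(r\log2r)^{1/2}I$, we conclude that
\[
 1\le B\lesssim(r\log2r)^{1/2}\delta .
\]
This also holds if $B<2\delta$. The claim follows from $\delta^2\lesssim K/n^2$ and $K\ge1$.
\end{proof}

\subsection{One-sided preconditioners in three dimensions}
A kernel of rank $r$ need not have small psd rank, so one-sided preconditioners require a separate argument. It combines the positivity of $M$ with cancellation between two circular means.

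We recall two standard facts \cite{AH12}. Let $(T_tf)(\omega)$ be the mean of $f$ over $\{s\cdot\omega=t\}$. Then $T_t$ acts on spherical harmonics of degree $\ell$ as multiplication by the Legendre polynomial $L_\ell(t)$. For $y>0$, the Poisson kernel
\[
 p_y(s,s')=\frac{1-e^{-2y}}{|s-e^{-y}s'|^3}
\]
is a symmetric probability density and acts as multiplication by $e^{-\ell y}$.

\begin{theorem}\label{thm:one}
Let $d=3$ and let \cref{ass:res} hold. Then, for all $r\ge1$,
\[
 \ko_r\,\log^2(2\ko_r)\gtrsim n^2/r .
\]
\end{theorem}
\begin{proof}
Let $M=\sum_{i=1}^ru_i(s)w_i(\omega)$ and $\delta$ be as in \cref{lem:kernel}. Then $1\le n\delta\lesssim K^{1/2}$, and it suffices to show that
\begin{equation}\label{eq:goal}
 1\lesssim r\delta^2\log^2(2n\delta).
\end{equation}
We may assume that $\tau:=2\delta\le1/2$. Put $\bar M(t)=\int M\,d\nu_t$ and $A=\sup_t\bar M(t)$, so that $1\le A<\infty$. For $|t|\ge\tau$ we have $\bar M(t)\le1/4$. Hence there is $t$ with $|t|\le\tau$ and $\bar M(t)-\bar M(\tau)\ge A/2$.

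Let $T=T_t-T_\tau$ and $M_\omega=M(\cdot,\omega)$. The operator $\sum_i(Tu_i)\otimes w_i$ has rank at most $r$ and trace $\bar M(t)-\bar M(\tau)$. Comparing its trace with its Hilbert--Schmidt norm gives
\begin{equation}\label{eq:hs}
 A^2\le4r\int_S\|TM_\omega\|^2\,d\omega .
\end{equation}
On $[-\frac12,\frac12]$ we have $|L_\ell|\lesssim(1+\ell)^{-1/2}$ by \cite[Theorem~7.3.3]{S75}. The identity $(1-t^2)L_\ell'=\ell(L_{\ell-1}-tL_\ell)$ then gives $|L_\ell'|\lesssim(1+\ell)^{1/2}$. Consequently,
\[
 |L_\ell(t)-L_\ell(\tau)|^2\lesssim\min\Bigl\{\frac1{1+\ell},(1+\ell)\tau^2\Bigr\}\lesssim\frac1{\ell+1/\tau}=\int_0^\infty e^{-y/\tau}e^{-\ell y}\,dy .
\]
Using the symmetry of $p_y$ and $M\ge0$, we obtain
\begin{equation}\label{eq:energy}
 \|TM_\omega\|^2\lesssim\int_0^\infty e^{-y/\tau}\int_SM_\omega(s)\,U_y(s,\omega)\,ds\,dy,
\end{equation}
where
\[
 U_y(s,\omega)=\int_{|s'\cdot\omega|\ge|s\cdot\omega|}M_\omega(s')\,p_y(s,s')\,ds' .
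\]

Put $b=n^{-1}+|s\cdot\omega|$. Since $p_y$ is a probability density, \cref{eq:envelope} gives $U_y\lesssim\delta^2/b^2$. For a second estimate, note that $p_y\lesssim y/(y+|s-s'|)^3$ for $y\le1$ and $p_y\lesssim1$ for $y\ge1$. Thus the mean of $p_y(s,\cdot)$ over any circle $\{s'\cdot\omega=t'\}$ with $|t'|\le1/2$ is $\lesssim(1+y)/y$. The region $|s'\cdot\omega|>1/2$ contributes $\lesssim\delta^2$ to $U_y$. Integrating \cref{eq:envelope} in $t'$ therefore gives $U_y\lesssim(1+y)\delta^2/(yb)$. Together, the two estimates show that
\[
 U_y(s,\omega)\lesssim\frac{(1+y)\,\delta^2}{b(b+y)} .
\]
By \cref{eq:arch} and the definition of $A$,
\[
 \int_S\int_SMU_y\,ds\,d\omega\lesssim A\delta^2(1+y)\int_{1/n}^\infty\frac{db}{b(b+y)}=A\delta^2(1+y)\frac{\log(1+ny)}y .
\]
We insert this into \cref{eq:energy} and \cref{eq:hs}. Since $1+y\le e^{y/(2\tau)}$ and $n\tau\ge2$,
\[
 A^2\lesssim rA\delta^2\int_0^\infty e^{-y/(2\tau)}\log(1+ny)\,\frac{dy}y\lesssim rA\delta^2\log^2(n\tau).
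\]
As $A\ge1$, this proves \cref{eq:goal}.
\end{proof}

\section{Construction of preconditioners}\label{sec:upper}
We say that $Y$ is an \emph{$S_N$ space of width $\eta$} if it consists of the piecewise constants on a partition of $S$ into cells $\Theta\cup(-\Theta)$ of positive measure with $\operatorname{diam}\Theta\le\eta$. As a basis of $Y$ we use the normalized indicator functions of the cells.

\subsection{Preconditioning via angular patches}
The first construction freezes the direction on $r$ patches. It applies to general domains.

\begin{proposition}\label{prop:patch}
Let $d\in\{2,3\}$ and $\bar n\ge1$. Suppose that $\|\nabla w\|\le\bar n\|w\|$ for all $w\in X$, and that $Y$ is an $S_N$ space of width $\lesssim1/\bar n$. Then, for all $r\ge1$,
\[
 \max\{\kappa_r,\ko_r\}\lesssim1+\bar n^2r^{-2/(d-1)} .
\]
\end{proposition}
\begin{proof}
Choose points $s_1,\dots,s_r$ that form a net of $S$ of mesh size $\lesssim r^{-1/(d-1)}$. Assign each cell to one point $s_k$ so that $\rho_{s_k}\le\eta$ on the cell, where $\eta\lesssim r^{-1/(d-1)}+1/\bar n$. Put $\lambda=1+\bar n\eta$.

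Let $\rho_{s_k}(s)\le\eta$ and $w\in X$. The norms $\|s\cdot\nabla w\|$ and $\|s_k\cdot\nabla w\|$ differ by at most $\lambda\|w\|$. By the multiplicative trace inequality \cite[Theorem~1.6.6]{BS08}, the boundary terms in $e_s(w)$ and $e_{s_k}(w)$ differ by at most
\[
 \eta\|w\|_{L^2(\partial D)}^2\lesssim\eta\|w\|\,\|w\|_{H^1}\lesssim\lambda\|w\|^2 .
\]
Hence the form $b_k(w)=e_{s_k}(w)+\lambda^2\|w\|^2$ satisfies $e_s\lesssim b_k\lesssim\lambda^2e_s$ on $X$.

Let $\bB_k$ be the matrix of $b_k$, and let $\bA_k$ be the diagonal projection onto the cells assigned to $s_k$. For $\CC=\sum_k\bA_k\otimes\bB_k^{-1/2}$, the matrix $\CC\CC^T=\sum_k\bA_k\otimes\bB_k^{-1}$ belongs to both classes. By \cref{eq:equiv}, $\cond(\CC\CC^T\E)\lesssim\lambda^2$.
\end{proof}

\subsection{Preconditioning via Besicovitch sets}
The conditioning achieved by a multiplier $\CC$ depends only on the modulus of its symbol. We use the free phase to reduce the number of terms. The geometric ingredient is a classical construction due to Schoenberg; see Keich \cite{K99}. We include the short proof.

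\begin{lemma}\label{lem:besicovitch}
For each integer $m\ge1$ there is a bounded set $\mathcal B\subset\R^2$ that contains a unit segment in every direction and whose $2^{-m}$-neighborhood has area $\lesssim1/m$.
\end{lemma}
\begin{proof}
For $a\in\{0,1\}^m$, let $\ell_a(x)=\sum_{j=1}^ma_j2^{-j}(x-j/m)$. Every slope in $[0,1]$ is within $2^{-m}$ of the slope of some $\ell_a$. Take the segment over $0\le x\le1$ with the given slope that starts at $(0,\ell_a(0))$, and let $\mathcal B_0$ be the union of these segments. Over $0\le x\le1$, the $2^{-m}$-neighborhood of $\mathcal B_0$ lies within vertical distance $3\cdot2^{-m}$ of the lines $\ell_a$. The rest of this neighborhood has area $\lesssim2^{-m}$.

Let $(i-1)/m\le x\le i/m$. The terms of $\ell_a(x)$ with $j<i$ give at most $2^{i-1}$ different sums. The other terms add up to at most $\sum_{j\ge i}2^{-j}(j-i+1)/m=2^{2-i}/m$ in modulus. The section of the neighborhood at $x$ therefore has length at most $4/m+3\cdot2^{i-m}$, and the integral of this bound over $0\le x\le1$ is at most $10/m$. Four rotated copies of $\mathcal B_0$ cover all directions.
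\end{proof}

\begin{lemma}\label{lem:symbol}
Let $d=3$. For every sufficiently large $R$ there is a complex function $c(s,\xi)$, defined for $s\in S$ and $|\xi|\le R$, such that
\[
 |c(s,\xi)|\sim\frac1{1+|s\cdot\xi|}
\]
and $c$ is a sum of $\lesssim R^2/\log R$ products $u(s)w(\xi)$.
\end{lemma}
\begin{proof}
We split $S$ into three parts according to the coordinate of largest modulus. It suffices to treat the part where this is $s_1$. Write $y=(s_2,s_3)/s_1\in[-1,1]^2$, $\xi=(\xi_1,\xi')$ and $t=\xi_1+y\cdot\xi'$. Then $|t|\sim|s\cdot\xi|$.

Take $\mathcal B$ from \cref{lem:besicovitch} with $m=\lfloor\log_2(\sqrt R/2)\rfloor$. For each $\xi$, choose $b=b(\xi)\in\R^2$ such that the segment $b+[0,1]\xi'$ lies in $R\mathcal B$. Define
\[
 \tilde c(s,\xi)=e^{\mathrm ib\cdot y}\,\frac{1-e^{-1+\mathrm it}}{1-\mathrm it}=\int_0^1e^{-z+\mathrm iz\xi_1}\,e^{\mathrm i(b+z\xi')\cdot y}\,dz .
\]
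The first expression shows that $|\tilde c|\sim1/(1+|s\cdot\xi|)\gtrsim1/R$. The second shows that $\tilde c$, as a function of $y$, has all its frequencies in $R\mathcal B$.

Fix $\theta\in C_c^\infty((-\pi,\pi)^2)$ with $\theta=1$ on $[-1,1]^2$, and let $\hat\theta(\zeta)=(2\pi)^{-2}\int\theta(y)e^{-\mathrm i\zeta\cdot y}\,dy$. For $\zeta\in\R^2$ and $y\in[-1,1]^2$, Fourier expansion gives
\[
 e^{\mathrm i\zeta\cdot y}=\sum_{k\in\Z^2}\hat\theta(k-\zeta)\,e^{\mathrm ik\cdot y}.
\]
Since $|\hat\theta(\zeta)|\lesssim|\zeta|^{-6}$, the terms with $|k-\zeta|>\sqrt R$ have absolute sum $\lesssim R^{-2}$. Let $\Gamma$ be the set of points of $\Z^2$ within distance $\sqrt R$ of $R\mathcal B$, and put
\[
 c(s,\xi)=\sum_{k\in\Gamma}e^{\mathrm ik\cdot y}\int_0^1e^{-z+\mathrm iz\xi_1}\,\hat\theta(k-b-z\xi')\,dz .
\]
Then $|c-\tilde c|\lesssim R^{-2}$, so that $|c|\sim|\tilde c|$ for large $R$. Each summand is a function of $s$ times a function of $\xi$. The unit squares centered at the points of $\Gamma$ lie within distance $2\sqrt R\le2^{-m}R$ of $R\mathcal B$. Hence $\#\Gamma\lesssim R^2/m\lesssim R^2/\log R$.
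\end{proof}

The \emph{Fourier--$S_N$ scheme of order $n$} is posed on the torus. Its space $X$ consists of the real trigonometric polynomials with frequencies $|k|\le2n$, and $Y$ is an $S_N$ space of width $\lesssim1/n$.

\begin{proposition}\label{prop:kakeya}
For the Fourier--$S_N$ scheme of order $n$ with $d=3$, and for all $r\ge1$,
\[
 \kappa_r\lesssim1+\frac{n^2}{r\log2r}.
\]
\end{proposition}
\begin{proof}
For bounded $r$, this follows from \cref{prop:patch}. For large $r$, we apply \cref{lem:symbol} with $R$ a small fixed multiple of $(r\log r)^{1/2}$. Then $c$ has at most $(r-1)/2$ terms. Put $\lambda=\max\{1,2n/R\}$.

Choose a point $s_\Theta\in\Theta$ for each cell. In $X$ we use the normalized basis formed by $1$, $\cos(k\cdot x)$ and $\sin(k\cdot x)$, with one $k$ from each pair $\pm k\ne0$. On the cell, $|s\cdot k|$ and $|s_\Theta\cdot k|$ differ by a bounded amount. By \cref{eq:equiv}, $\E$ is therefore spectrally equivalent to the diagonal matrix with entries $1+(s_\Theta\cdot k)^2$.

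Let $\CC$ be block diagonal. Its entry for $k=0$ is $1$. For $k\ne0$, its block with index $(\Theta,k)$ is the real $2\times2$ matrix of multiplication by the complex number $c(s_\Theta,k/\lambda)$. Since $uw=(\operatorname{Re}u)\,w+(\operatorname{Im}u)\,\mathrm iw$, each term of $c$ contributes two real Kronecker products. The frequency $k=0$ contributes one more, so $\CC$ has at most $r$ terms. The matrix $\CC\CC^T$ is diagonal, with entries $\sim1/(1+(s_\Theta\cdot k/\lambda)^2)$. Finally,
\[
 1\le\frac{1+(s_\Theta\cdot k)^2}{1+(s_\Theta\cdot k/\lambda)^2}\le\lambda^2 ,
\]
which gives $\cond(\CC\CC^T\E)\lesssim\lambda^2\lesssim1+n^2/(r\log2r)$.
\end{proof}

\section{Application to standard discretizations}\label{sec:schemes}
We first verify \cref{ass:res}(ii). For an $S_N$ space of width $\lesssim1/n$, we take for $g_s$ the normalized indicator function of the cell containing $s$.

For the even spherical harmonics up to a degree $\gtrsim n$, we take $g_s$ proportional to $(\sin(m\vartheta)/\sin\vartheta)^4$, where $\vartheta$ is the angle to $s$ and $m\sim n$. This is an even polynomial of degree $4m-4$. It is $\lesssim\min\{m,1/\rho_s\}^4$ everywhere and $\gtrsim m^4$ for $\vartheta\le1/m$. Before normalization, the squared norms of $g_s$ and $\rho_sg_s$ are thus $\gtrsim m^{9-d}$ and $\lesssim m^{7-d}$, as required.

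\subsection{\texorpdfstring{Fourier--$S_N$ method}{Fourier-SN method}}
The Fourier coefficients of $f_\omega$ decay rapidly in $|k-n\omega|$. Its truncation to $|k|\le2n$ therefore has $H^1$-error $O(1/n)$, and \cref{ass:res}(i) holds for all $n\ge n_0$. Combining \cref{thm:2d,thm:3d,thm:one} with \cref{prop:patch,prop:kakeya} gives our main result.

\begin{theorem}\label{thm:main}
Consider the Fourier--$S_N$ scheme of order $n\ge n_0$ on the torus, and let $r\ge1$.
\begin{enumerate}
\item[(i)] If $d=2$, then $\kappa_r\sim\ko_r\sim1+n^2/r^2$.
\item[(ii)] If $d=3$, then
\[
 \kappa_r\sim1+\frac{n^2}{r\log2r},\qquad\frac{1+n^2/r}{\log^2(2+n^2/r)}\lesssim\ko_r\lesssim1+\frac{n^2}r .
\]
\end{enumerate}
In particular, let $K_0$ be sufficiently large and fixed. The least $r$ with $\kappa_r\le K_0$ is of order $n$ for $d=2$ and $n^2/\log n$ for $d=3$. The least $r$ with $\ko_r\le K_0$ is of order $n^{d-1}$.
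\end{theorem}

\subsection{Finite element methods}
Let $D$ be a polygon or polyhedron. Let $X$ be the space of continuous Lagrange elements of fixed degree $p\ge1$ on a shape-regular simplicial mesh of size $h$. The nodal interpolant of $f_\omega$ vanishes on $\partial D$ and has $H^1$-error $\lesssim h^pn^{p+1}$ \cite[Chapter~4]{BS08}. For small $h$, \cref{ass:res}(i) therefore holds with $n$ a fixed small multiple of $h^{-p/(p+1)}$. \Cref{thm:2d,thm:3d,thm:one} have the following consequence.

\begin{corollary}\label{cor:fem}
Combine these elements with an $S_N$ space of width $\lesssim h^{p/(p+1)}$, or with the even spherical harmonics up to a degree $\gtrsim h^{-p/(p+1)}$. If a family of left-right preconditioners with $r=r(h)$ terms has bounded condition numbers as $h\to0$, then
\[
 r\gtrsim h^{-p/(p+1)}\quad(d=2),\qquad r\gtrsim h^{-2p/(p+1)}/|\log h|\quad(d=3).
\]
For one-sided preconditioners, the same bounds hold without the logarithm.
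\end{corollary}

\subsection{Computational complexity}
For a fixed error reduction, the worst-case number of Richardson steps is proportional to the condition number, and each step applies all $r$ terms. The product $r\kappa_r$ thus measures whether a longer sum pays off. In the slab, \cref{thm:slab} with $r=\lceil\log 2n\rceil$ gives $r\kappa_r\lesssim\log 2n$. Under \cref{ass:res}, \cref{thm:2d,thm:3d} give
\[
 \min_r\,r\kappa_r\gtrsim n\quad(d=2),\qquad\min_r\,r\kappa_r\gtrsim n^2/\log n\quad(d=3).
\]
Up to the logarithm, these are the numbers of ordinates needed for resolution $n$. Likewise, $r\kappa_r^{1/2}\gtrsim n$ in both dimensions, so the usual estimate for the conjugate gradient method also remains polynomial in $n$.

\section{Conclusions and possible extensions}\label{sec:conclusion}
For Galerkin schemes of increasing resolution in a fixed absorbing medium, a robust preconditioner with logarithmically many space-angle Kronecker terms exists in slab geometry but not in two or three dimensions. For left-right preconditioners we have determined the best condition number, up to constants and for every number of terms, for the slab schemes of \cite{BBS24} and for the periodic Fourier--$S_N$ scheme. In three dimensions, the logarithm in the answer is that of the planar Kakeya problem.

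Two quantitative gaps remain. For one-sided preconditioners in three dimensions, the bounds in \cref{thm:main} differ by the square of the logarithm of the condition number, so they match only when that number is bounded. For finite elements, we have not shown that the exponents in \cref{cor:fem} are optimal. In addition, our constants depend on the medium, so the results say nothing about the diffusion limit on a fixed mesh.

The lower bounds concern the condition number of a fixed linear preconditioner. They do not exclude fast convergence for particular data, or methods that adapt to the current iterate, such as the sweeps in \cite{GP26,HEGP26}. Nor do they exclude products of short Kronecker sums with rank truncation between the factors, since the number of terms of such a product can grow exponentially with its length. These appear to be the directions in which a multidimensional counterpart of the theory in \cite{BBS24} should be sought.

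\begin{thebibliography}{99}

\bibitem{AH12}
{\sc K.~Atkinson and W.~Han}, {\em Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}, Lecture Notes in Math. 2044, Springer, 2012.

\bibitem{B23}
{\sc M.~Bachmayr}, {\em Low-rank tensor methods for partial differential equations}, Acta Numer., 32 (2023), pp.~1--121.

\bibitem{BBS24}
{\sc M.~Bachmayr, R.~Bardin, and M.~Schlottbom}, {\em Low-rank tensor product Richardson iteration for radiative transfer in plane-parallel geometry}, arXiv:2403.14229, 2024.

\bibitem{BD16}
{\sc M.~Bachmayr and W.~Dahmen}, {\em Adaptive low-rank methods: problems on Sobolev spaces}, SIAM J. Numer. Anal., 54 (2016), pp.~744--796.

\bibitem{BS08}
{\sc S.~C. Brenner and L.~R. Scott}, {\em The Mathematical Theory of Finite Element Methods}, 3rd ed., Springer, 2008.

\bibitem{C77}
{\sc A.~C\'ordoba}, {\em The Kakeya maximal function and the spherical summation multipliers}, Amer. J. Math., 99 (1977), pp.~1--22.

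\bibitem{DM79}
{\sc J.~J. Duderstadt and W.~R. Martin}, {\em Transport Theory}, Wiley, 1979.

\bibitem{ES12}
{\sc H.~Egger and M.~Schlottbom}, {\em A mixed variational framework for the radiative transfer equation}, Math. Models Methods Appl. Sci., 22 (2012), 1150014.

\bibitem{EKKMQ24}
{\sc L.~Einkemmer, K.~Kormann, J.~Kusch, R.~G. McClarren, and J.-M. Qiu}, {\em A review of low-rank methods for time-dependent kinetic simulations}, preprint, 2024.

\bibitem{FGPRT15}
{\sc H.~Fawzi, J.~Gouveia, P.~A. Parrilo, R.~Z. Robinson, and R.~R. Thomas}, {\em Positive semidefinite rank}, Math. Program., 153 (2015), pp.~133--177.

\bibitem{F71}
{\sc C.~Fefferman}, {\em The multiplier problem for the ball}, Ann. of Math., 94 (1971), pp.~330--336.

\bibitem{GP25}
{\sc W.~Guo and Z.~Peng}, {\em An inexact low-rank source iteration for steady-state radiative transfer equation with diffusion synthetic acceleration}, arXiv:2509.00805, 2025.

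\bibitem{GP26}
{\sc W.~Guo and Z.~Peng}, {\em Highly efficient rank-adaptive sweep-based SI-DSA for the radiative transfer equation via mild space augmentation}, arXiv:2603.25233, 2026.

\bibitem{HEGP26}
{\sc C.~Han, L.~Einkemmer, W.~Guo, and Z.~Peng}, {\em Low-rank SI-DSA and GMRES-DSA for radiative transfer equation with adaptive accuracy control}, arXiv:2610.07653, 2026.

\bibitem{K99}
{\sc U.~Keich}, {\em On $L^p$ bounds for Kakeya's maximal function and the Minkowski dimension in $\R^2$}, Bull. London Math. Soc., 31 (1999), pp.~213--221.

\bibitem{LWW17}
{\sc T.~Lee, Z.~Wei, and R.~de~Wolf}, {\em Some upper and lower bounds on PSD-rank}, Math. Program., 162 (2017), pp.~495--521; numbering as in arXiv:1407.4308.

\bibitem{M19}
{\sc J.~E. Moussa}, {\em Minimax separation of the Cauchy kernel}, arXiv:1909.06911, 2019.

\bibitem{RZZ19}
{\sc K.~Ren, H.~Zhao, and Y.~Zhong}, {\em Separability of the kernel function in an integral formulation for anisotropic radiative transfer equation}, arXiv:1908.10467, 2019.

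\bibitem{S75}
{\sc G.~Szeg\H{o}}, {\em Orthogonal Polynomials}, 4th ed., American Mathematical Society, 1975.

\bibitem{V23}
{\sc Y.~Voet}, {\em Preconditioning techniques for generalized Sylvester matrix equations}, arXiv:2307.07884, 2023.

\end{thebibliography}

\end{document}
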